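# Global Representation of the Conditional LATE Model without Common Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Xie (2020) show that the conditional LATE model has a selection equation in which the instrument is separated from the covariates. They assume countable supports and impose monotonicity on every instrument value at every covariate value, including combinations that never occur. This paper removes both requirements. We show that separability is equivalent to a cyclic form of monotonicity on the feasible combinations. We then determine exactly which cycle lengths must be checked for a given pattern of overlap. In particular, ordinary monotonicity guarantees separability if and only if the pattern has no holes, a measure-theoretic version of chordless cycles. For smooth, everywhere relevant instruments that satisfy connectedness conditions, ordinary monotonicity suffices with two instruments, whatever the holes, but not with three. The representation extends to ordered treatments.

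**JEL Classification:** C21, C26, C50

**Keywords:** Latent index representation, Conditioning covariates, Monotonicity, Separability, Limited overlap.

## 1 Introduction

Instrumental variable methods describe selection into treatment either through restrictions on potential treatments or through a choice equation. Vytlacil (2002) proves that the local average treatment effect (LATE) assumptions of Imbens and Angrist (1994) amount to a threshold-crossing equation. Chen and Xie (2020) carry this over to the conditional LATE (CLATE) model. If each pair of instrument values is ranked in the same direction at all covariate values, then
$$D_z=\mathbf 1\{m(z)\ge q(X,U)\},$$
where the index $m$ does not involve the covariates.

Their theorem takes the instrument and the covariates to be discrete, and it compares all instrument values within every covariate cell. In many designs, however, each cell sees only some of the values. A defendant can be assigned only to a judge who sits in that court in that year. Monotonicity for the other judges concerns assignments that cannot happen. If it is imposed only on feasible assignments, the conclusion can fail: three courts can rank three judges in a circle although no pair of judges has a defier.

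This paper gives the representation theory for arbitrary overlap and for discrete, continuous or mixed variables. Theorem 1 shows that separability is equivalent to the absence of such circles, and it constructs the index. Theorem 2 shows that the shortest circle can have length $k$ exactly when the design has a *hole* of length $k$. A design with common support has no holes, so the theorem of Chen and Xie is a special case. The same is true of a scalar instrument with interval supports, and of judges who serve for overlapping periods. Theorems 3 and 4 show what changes when the instrument is assumed to be relevant everywhere.

Other work relaxes monotonicity in different ways. Kolesár (2013) and Słoczyński (2020) let its direction vary with the covariates, and so give up a common index. Kennedy, Lorch and Small (2019) use a threshold representation for a scalar continuous instrument whose direction is known. Sigstad (2024) asks which estimands survive without the threshold model.

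Several ideas used here come from revealed preference. The step from pairs to cycles is that of Houthakker (1950) and Richter (1966). For finite supports, Theorem 1 reduces to the familiar ordering of an acyclic relation. Caradonna (working paper) characterizes the choice domains on which the weak axiom implies rationalizability, which is the closest precedent for Theorems 2 and 3. The contrast between two and three dimensions in Theorem 4 parallels Rose (1958) and Gale (1960). On the measure-theoretic side, the first step in the proof of Theorem 1 is a variant of the result of Hladký, Máthé, Patel and Pikhurko (2015) that measurable partial orders can be linearly ordered almost everywhere.

Section 2 presents the two main theorems, and Section 3 draws their implications. Section 4 considers relevant instruments and Section 5 ordered treatments. Section 6 concludes.

## 2 Representation Results

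We begin with the design. The instrument $Z$ and the covariates $X$ take values in standard Borel spaces $\mathcal Z$ and $\mathcal X$. Let $\mu$ be the law of $X$, and let $\nu$ be a reference probability measure on $\mathcal Z$, such as the law of $Z$. If $\mathcal Z$ is countable, $\nu$ charges every point, so that "almost every $z$" means "every $z$". A Borel set $S\subset\mathcal Z\times\mathcal X$ lists the feasible combinations. Its sections are
$$\mathcal Z_x=\{z:(z,x)\in S\},\qquad \mathcal X_z=\{x:(z,x)\in S\}.$$

We assume that $(Z,X)$ has a density $f$ with respect to $\nu\otimes\mu$ that vanishes outside $S$. With $\nu$ the law of $Z$, a density exists whenever $Z$ or $X$ is discrete or the two have a joint Lebesgue density. The *design* is $(S,\nu,\mu,f)$. The leading case is $S=\{f>0\}$, whereas Chen and Xie take $S=\mathcal Z\times\mathcal X$.

An individual is described by $W=(X,V)$, where the unobservable $V$ lies in a standard Borel space. The potential treatment $D_z=d(z,W)\in\{0,1\}$, with $d$ Borel, is defined only for $z\in\mathcal Z_X$. The realized treatment is $D=d(Z,W)$, and the potential outcomes are $Y_1$ and $Y_0$. Every model below satisfies the following assumption.

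**Assumption 1 (Conditional Independence).** $(V,Y_1,Y_0)\perp Z\mid X$.

For countable $\mathcal Z$, one may take $V$ to be the list of potential treatments, which gives the usual condition. Fix a regular conditional law of $V$ given $X$, and let
$$B(z,z')=\{x\in\mathcal X_z\cap\mathcal X_{z'}:P(D_z>D_{z'}\mid X=x)>0\}.$$
Write $z\succ z'$ if $\mu(B(z,z'))>0$. This says that a positive share of individuals can receive both values and are treated under $z$ but not under $z'$. The relation is Borel by Fubini's theorem. A *$k$-cycle* is a tuple with $z_1\succ z_2\succ\dots\succ z_k\succ z_1$. Indices along a cycle are read modulo its length.

**Assumption $M_k$ (Monotonicity of Order $k$).** For $2\le j\le k$, the set of $j$-cycles is $\nu^j$-null.

We write $M_\infty$ when this holds for all $k$. Assumption $M_2$ is ordinary monotonicity, with a common direction across covariate values, imposed on feasible pairs only. For countable supports and $S=\mathcal Z\times\mathcal X$, it is Assumption 2 of Chen and Xie.

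To see why higher orders matter, let court $i$ be staffed by judges $i$ and $i+1$, modulo 3. In court $i$, a third of the defendants are always treated, a third are never treated, and a third are treated only by judge $i$. Then $M_2$ holds and the instrument is relevant in each court. Yet a common index would have to satisfy $m(1)>m(2)>m(3)>m(1)$.

Our first main result is the following.

**Theorem 1 (Latent Index Representation without Common Support).** *Under Assumption 1, the following are equivalent.*

*(i) Assumption $M_\infty$ holds.*

*(ii) The model is separable: there are Borel functions $m$ and $q$ and a random variable $U$, with $(U,Y_1,Y_0)\perp Z\mid X$, such that for $\nu$-almost every $z$,*
$$D_z=\mathbf 1\{m(z)\ge q(X,U)\}\quad\text{almost surely on }\{z\in\mathcal Z_X\}.\tag{1}$$

*Furthermore, the representation can be chosen so that $D=\mathbf 1\{m(Z)\ge q(X,U)\}$ almost surely. After an independent uniform variable is adjoined to the probability space, one can also take $U\sim\mathrm{Unif}[0,1]$, $U\perp(Z,X)$, and $q$ nondecreasing in its second argument.*

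The normalization needs no continuity of the latent variable. Note also that any equation of the form (1) defines a model satisfying Assumption 1, with $V=U$.

The existence of the density $f$ cannot be dropped. Let $X$ be uniform on $\mathbb R/\mathbb Z$, and let $Z$ equal $X$ or $X+\alpha$ with equal probability, where $\alpha$ is irrational. Suppose that in cell $x$ all compliers are treated only at $x+\alpha$. These comparisons never close into a finite cycle. But a separable equation for $D$ would require $m(x+\alpha)>m(x)$ for almost every $x$. This is impossible, because $\arctan m(x+\alpha)$ and $\arctan m(x)$ have the same integral.

With common support, the average treatment rate serves as an index. Without it, different instrument values are averaged over different populations. The proof instead ranks $z$ by the mass of the values that can be reached from it through a chain of comparisons.

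*Proof of Theorem 1.* Suppose (ii) holds. For $z$ and $z'$ outside a null set, $z\succ z'$ implies $m(z)>m(z')$. Every cycle therefore has an entry in that null set, which gives (i). Now suppose (i) holds.

*Step 1: the ranking.* Define
$$K_1(z,z')=\mathbf 1\{z\succ z'\},\qquad K_{n+1}(z,z')=\int K_n(z,y)K_1(y,z')\,\nu(dy).$$
By Tonelli's theorem, for all $z,z'$,
$$K_{n+n'}(z,z')=\int K_n(z,y)K_{n'}(y,z')\,\nu(dy).\tag{2}$$
Let $R(z)=\{y:K_n(z,y)>0\text{ for some }n\}$ and $r(z)=\nu(R(z))$. The function $r$ is Borel. Assumption $M_\infty$ says that $\int K_n(y,y)\,\nu(dy)=0$ for $n\ge2$. By (2),
$$\nu^2\{(y,y'):y'\in R(y)\text{ and }y\in R(y')\}=0.\tag{3}$$

Fix $z$. If $y'\notin R(z)$, then (2) shows that $\{y\in R(z):y'\in R(y)\}$ is null. By Fubini's theorem, $\nu(R(y)\setminus R(z))=0$ for almost every $y\in R(z)$.

Let $E=\{y\in R(z):r(y)\ge r(z)\}$. For almost every $y\in E$, the sets $R(y)$ and $R(z)$ must then agree up to a null set, so $R(y)$ contains almost all of $E$. Thus almost every $(y,y')\in E^2$ has $y'\in R(y)$, and by symmetry also $y\in R(y')$. By (3), $\nu(E)=0$. Since $z\succ y$ implies $y\in R(z)$, we obtain
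$$r(z)>r(y)\quad\text{for $\nu^2$-almost every pair with }z\succ y.\tag{4}$$

*Step 2: the threshold.* To accommodate atoms, we use the mid-rank
$$m(z)=\nu\{y:r(y)<r(z)\}+\tfrac12\,\nu\{y:r(y)=r(z)\}.\tag{5}$$
For every Borel set $A\subset\mathcal Z$,
$$\nu\{y\in A:r(y)\ge r(z)\}>0\quad\text{for almost every }z\in A.\tag{6}$$
Indeed, if $N\subset A$ is the exceptional set, then $\{(z,y)\in N^2:r(y)\ge r(z)\}$ is null. This set and its mirror image cover $N^2$, so $N$ is null.

For $w=(x,v)$ and $a\in\{0,1\}$, let $\mathcal Z^a(w)=\{z\in\mathcal Z_x:d(z,w)=a\}$. Define
$$J(w)=\big\{z\in\mathcal Z:\nu\{y\in\mathcal Z^0(w):r(y)\ge r(z)\}>0\big\},\qquad T(w)=\nu(J(w)).$$
The function $T$ is Borel. By (6), almost all of $\mathcal Z^0(w)$ lies in $J(w)$.

Next, consider the triples $(z,y,w)$ with $z\in\mathcal Z^1(w)$, $y\in\mathcal Z^0(w)$ and $r(y)\ge r(z)$. They form a $\nu^2\otimes P_W$-null set. Pairs with $z\succ y$ contribute nothing by (4), and for any other pair the set of such $w$ is null by the definition of $\succ$. Hence, for almost every $w$, almost all of $\mathcal Z^1(w)$ lies outside $J(w)$.

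If $z\notin J(w)$, then $J(w)\subset\{r<r(z)\}$, so $m(z)\ge T(w)$. If $z\in J(w)$, then $J(w)\supset\{r\le r(z)\}$, so
$$T(w)-m(z)\ge\tfrac12\,\nu\{y\in J(w):r(y)\ge r(z)\}.$$
By (6), this is positive for almost every $z\in J(w)$. We conclude that
$$d(z,w)=\mathbf 1\{m(z)\ge T(w)\}\quad\text{for $\nu\otimes P_W$-almost every $(z,w)$ with }z\in\mathcal Z_x.\tag{7}$$
This is (1) with $U=T(W)$ and $q(x,u)=u$. By Assumption 1, $(Z,W)$ has density $f(z,x)$ with respect to $\nu\otimes P_W$. So (7) also holds almost surely at $(Z,W)$.

*Step 3: the normalization.* Write $T=T(W)$, and let $F(\cdot\mid x)$ be its conditional distribution function. Let $\xi$ be uniform and independent of all other variables. Put
$$U=(1-\xi)F(T-\mid X)+\xi F(T\mid X),\qquad q(x,u)=\inf\{t\in[0,1]:F(t\mid x)\ge u\}.$$
This is the distributional transform (Rüschendorf, 2009): conditionally on $X$, the variable $U$ is uniform and $T=q(X,U)$ almost surely. Since $U$ is a function of $(X,V,\xi)$, we have $(U,Y_1,Y_0)\perp Z\mid X$. Hence $U$ is uniform given $(Z,X)$. ∎

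Theorem 1 involves cycles of every length. Which lengths actually need checking depends only on the design.

**Definition (Hole).** For $k\ge3$, a *$k$-hole* consists of Borel sets $A_1,\dots,A_k\subset\mathcal Z$ of positive $\nu$-measure and disjoint Borel sets $B_1,\dots,B_k\subset\mathcal X$ such that, for every $i$,

- (H1) $\mu(B_i\cap\mathcal X_z\cap\mathcal X_{z'})>0$ for all $z\in A_i$ and $z'\in A_{i+1}$;
- (H2) $\mu(B_i\cap\mathcal X_z)=0$ for all $z\in A_j$ with $j\notin\{i,i+1\}$.

For $z\in A_j$, we have $\mu(B_i\cap\mathcal X_z)>0$ exactly when $i\in\{j-1,j\}$. The sets $A_j$ are therefore disjoint as well.

With countable supports, view $S$ as a bipartite graph joining instrument values to covariate values. A $k$-hole then exists if and only if this graph has a chordless cycle with $2k$ vertices. The graphs with no holes are the chordal bipartite graphs of Golumbic and Goss (1978).

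**Theorem 2 (Exact Order of Monotonicity).** *Fix a design, and let $k\ge3$. The following are equivalent.*

*(i) Some model on this design satisfies $M_{k-1}$ but not $M_k$.*

*(ii) The design has a $k$-hole.*

*Consequently, for any $n\ge2$, Assumption $M_n$ is equivalent to separability for all models on the design if and only if there is no $k$-hole with $k>n$. In particular, ordinary monotonicity is equivalent to separability if and only if the design has no holes.*

The intuition is that overlap shortens cycles. An individual who distinguishes $z$ from $z'$, and who can also receive $y$, must distinguish $y$ from one of them. A shortest cycle must therefore avoid extra overlap. The main task is to extract the sets of a hole from a family of cycles that need not contain any product of sets of positive measure.

*Proof of Theorem 2.* Suppose there is a $k$-hole. Let $Y_1=Y_0=0$, and let $V$ be independent of $(Z,X)$ with three equally likely values. The first type is always treated and the second never. The third is treated at $z$ exactly when $(z,X)\in\bigcup_iA_i\times B_i$.

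By (H1), every point of $A_1\times\dots\times A_k$ is a $k$-cycle, so $M_k$ fails. If $z\succ z'$, then for some $i$ we have $z\in A_i$, $z'\notin A_i$ and $\mu(B_i\cap\mathcal X_{z'})>0$. In a cycle, $z'$ also lies in some $A_j$, and (H2) forces $j=i+1$. So the length of every cycle is a multiple of $k$, and $M_{k-1}$ holds.

Conversely, suppose (i) holds. If $D_z>D_{z'}$ and $y$ is feasible, then $D_z>D_y$ or $D_y>D_{z'}$. Therefore
$$B(z,z')\cap\mathcal X_y\subset B(z,y)\cup B(y,z').\tag{8}$$
We claim that almost every $k$-cycle satisfies
$$\mu\big(B(z_i,z_{i+1})\cap\mathcal X_{z_j}\big)=0\quad\text{whenever }j\notin\{i,i+1\}.\tag{9}$$
If (9) fails, then (8) gives $z_i\succ z_j$ or $z_j\succ z_{i+1}$. In the first case, $(z_j,z_{j+1},\dots,z_i)$ is a cycle that omits coordinate $i+1$. In the second, $(z_{i+1},\dots,z_j)$ is a cycle that omits coordinate $i$. Each has length between $2$ and $k-1$, so these events are $\nu^k$-null by $M_{k-1}$. This proves the claim.

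Since $M_k$ fails, there is an $\varepsilon>0$ such that a positive measure of tuples satisfy both (9) and
$$\mu(B(z_i,z_{i+1}))>2\varepsilon\quad\text{for all }i.\tag{10}$$
The Borel sets of $\mathcal X$ have a countable dense family $(E_n)$ for the distance $\mu(\cdot\,\triangle\,\cdot)$. Assign $z$ to the first $n$ with $\mu(\mathcal X_z\triangle E_n)<\varepsilon/2$. This partitions $\mathcal Z$ into countably many Borel classes, and $\mu(\mathcal X_z\triangle\mathcal X_{z'})<\varepsilon$ within each class. Some product of $k$ classes contains a Borel set $C$ of positive measure on which (9) and (10) hold.

By Fubini's theorem, the points of $C$ whose section in coordinate $j$ is null form a null set. We can thus choose $z^*\in C$ such that all the sections
$$A_j=\{z:(z_1^*,\dots,z_{j-1}^*,z,z_{j+1}^*,\dots,z_k^*)\in C\}$$
have positive measure. Put $B_i=B(z_i^*,z_{i+1}^*)$.

Let $z\in A_j$ with $j\notin\{i,i+1\}$. Replacing $z_j^*$ by $z$ leaves coordinates $i$ and $i+1$ unchanged, so (9) for the new tuple is (H2).

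Now let $z\in A_i$ and $z'\in A_{i+1}$. These points lie in the classes of $z_i^*$ and $z_{i+1}^*$, and $B_i\subset\mathcal X_{z_i^*}\cap\mathcal X_{z_{i+1}^*}$. Hence
$$\mu(B_i\cap\mathcal X_z\cap\mathcal X_{z'})\ge\mu(B_i)-2\varepsilon>0,$$
which is (H1).

If $l\ne i$, then one of $l$ and $l+1$ lies outside $\{i,i+1\}$, because $k\ge3$. By (9), $\mu(B_i\cap B_l)=0$. Deleting these null intersections yields a $k$-hole.

For the last assertions, Theorem 1 shows that a model satisfying $M_n$ is nonseparable exactly when there is a first $k>n$ at which $M_k$ fails. ∎

## 3 Implications

For $(z,x)\in S$, let $\pi(z,x)=P(D_z=1\mid X=x)$. By Assumption 1, this equals the propensity score $P(D=1\mid Z=z,X=x)$ almost everywhere on $\{f>0\}$.

Call a model *locally monotone* if $\mu(B(z,z')\cap B(z',z))=0$ for almost every $(z,z')$. This is monotonicity within covariate cells, with no restriction across cells. It is implied by $M_2$.

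**Corollary 1 (Observable Implications).** *Consider a locally monotone model.*

*(i) Assumption $M_k$ holds if and only if, for $2\le j\le k$,*
$$\min_{1\le i\le j}\{\pi(z_i,x_i)-\pi(z_{i+1},x_i)\}\le0\tag{11}$$
*for $(\nu\otimes\mu)^j$-almost every tuple with $z_i,z_{i+1}\in\mathcal Z_{x_i}$ for all $i$.*

*(ii) Let $S=\{f>0\}$. Some separable model generates the observed distribution if and only if (11) holds for all $j\ge2$. In that case the true model is separable, and the index (5) is determined almost everywhere by the propensity score.*

The inequalities (11) are thus everything that separability adds to the within-cell model, whose restrictions are studied by Kitagawa (2015). For $j=2$, they forbid two cells from ranking a pair in opposite ways. Given the shorter inequalities, those of length $j\ge3$ have content exactly when the design has a $j$-hole.

*Proof of Corollary 1.* We have
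$$\pi(z,x)-\pi(z',x)=P(D_z>D_{z'}\mid X=x)-P(D_z<D_{z'}\mid X=x).$$
Under local monotonicity, at most one term on the right is positive, almost everywhere. So for almost every pair, $B(z,z')$ agrees up to a null set with $\{x\in\mathcal X_z\cap\mathcal X_{z'}:\pi(z,x)>\pi(z',x)\}$. The tuples violating (11) therefore have measure
$$\int\prod_{i=1}^j\mu(B(z_i,z_{i+1}))\,d\nu^j.$$
This vanishes exactly when the $j$-cycles are null, which proves (i).

For (ii), a separable model with the same observed distribution has the same $\pi$ almost everywhere on $S$. It satisfies $M_\infty$, and hence (11). Conversely, (11) for all $j$ makes the true model separable by Theorem 1. Finally, $\pi$ determines $\succ$ up to a null set, and therefore determines $K_n$, $r$ and $m$ almost everywhere. ∎

In several common designs, no inequality beyond $j=2$ is needed.

**Corollary 2 (Designs without Holes).** *Ordinary monotonicity is equivalent to separability in each of the following cases.*

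*(i) Any two of the sets $\mathcal Z_x$ are nested or disjoint.*

*(ii) $\mathcal Z\subset\mathbb R$, and each $\mathcal Z_x$ is the intersection of $\mathcal Z$ with an interval.*

*(iii) $\mathcal X\subset\mathbb R$, and each $\mathcal X_z$ is the intersection of $\mathcal X$ with an interval.*

Case (i) includes $S=\mathcal Z\times\mathcal X$, and so contains Theorem 1 of Chen and Xie. Case (ii) covers a price or a distance whose range moves with any number of covariates. Case (iii) covers judges who each serve one uninterrupted term, with the date as the covariate.

*Proof of Corollary 2.* Suppose there is a $k$-hole, and pick $z_i\in A_i$. By (H1) and (H2), we can pick $x_i\in B_i$ so that $(z_j,x_i)\in S$ exactly when $j\in\{i,i+1\}$.

The sets $\mathcal Z_{x_1}$ and $\mathcal Z_{x_2}$ share $z_2$. Only the first contains $z_1$, and only the second contains $z_3$. This contradicts (i).

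Under (ii), let $z_i$ be the smallest of the chosen points. If $z_{i-1}<z_{i+1}$, then $z_{i-1}\in\mathcal Z_{x_i}$. Otherwise $z_{i+1}\in\mathcal Z_{x_{i-1}}$. Both are contradictions. Case (iii) is the same with the roles of $z$ and $x$ exchanged. Theorem 2 now applies. ∎

In particular, a convex $S$ has no holes if either $Z$ or $X$ is scalar. This fails as soon as both are two-dimensional. Let $(Z,X)$ be uniform on
$$S=\{(z,x)\in\mathbb R^2\times\mathbb R^2:|z|<1,\ |z-x|<1\}.$$
Take the vertices $z_i$ of a regular $k$-gon on the circle $|z|=1/2$. Place $x_i$ on the ray from the origin through $(z_i+z_{i+1})/2$, at distance just below one from $z_i$. The other vertices are then at distance greater than one from $x_i$. Small discs around these points form a $k$-hole. On this convex design, no finite order of monotonicity implies separability.

## 4 Relevant Instruments

The models constructed in Theorem 2 have many ties in the propensity score. This section asks when ordinary monotonicity suffices if ties are restricted.

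First let $\mathcal Z$ be countable. Say that a model has *no ties* if, for all $z\ne z'$, we have $\pi(z,x)\ne\pi(z',x)$ for almost every $x\in\mathcal X_z\cap\mathcal X_{z'}$. The *overlap graph* joins distinct values $z$ and $z'$ when $\mu(\mathcal X_z\cap\mathcal X_{z'})>0$.

**Theorem 3 (Discrete Instruments).** *Let $\mathcal Z$ be countable. Every model with no ties that satisfies $M_2$ is separable if and only if both of the following hold.*

*(i) The overlap graph has no chordless cycle of length four or more.*

*(ii) Every triangle $\{z_1,z_2,z_3\}$ in it has $\mu(\mathcal X_{z_1}\cap\mathcal X_{z_2}\cap\mathcal X_{z_3})>0$.*

*Proof of Theorem 3.* Assume (i) and (ii). Suppose that a model with no ties satisfies $M_2$ and has a cycle, and take a shortest one. It has at least three entries, all distinct. Adjacent vertices of the overlap graph are always related by $\succ$ in one direction, so a chord would produce a shorter cycle. By (i), the cycle is a triangle. By $M_2$,
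$$\pi(z_1,x)\ge\pi(z_2,x)\ge\pi(z_3,x)\ge\pi(z_1,x)$$
for almost every $x$ in the set in (ii). This is a tie, so no cycle exists and Theorem 1 applies.

Conversely, let $z_1,\dots,z_k$ be a cycle violating (i) or a triangle violating (ii). Almost every $\mathcal Z_x$ contains at most two of these values, and if it contains two they are consecutive. Set $\pi(z_i,x)=1/3$ if $z_{i+1}\in\mathcal Z_x$, and $\pi(z_i,x)=1/4$ otherwise. Give the remaining instrument values distinct scores in $(1/2,1)$ that do not depend on $x$. Let $D_z=\mathbf 1\{\pi(z,X)\ge V\}$, with $V$ uniform and independent of $(Z,X)$. This model has no ties and satisfies $M_2$, but $z_1\succ\dots\succ z_k\succ z_1$. ∎

We now turn to $L$ continuous instruments. Call a model *regular* if the following conditions hold.

- $\mathcal Z\subset\mathbb R^L$ is open and simply connected, and $\nu$ has a positive Lebesgue density.
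- $\mathcal X$ is a Polish space, possibly discrete, on which $\mu$ has full support. The set $S$ is open, and the sets $\mathcal Z_x$ are connected and cover $\mathcal Z$.
- A version of $\pi$ is continuous on $S$. For this version, each $\pi(\cdot,x)$ is $C^\infty$, with nonvanishing gradient and connected level sets.

Regularity allows holes of every length, as in the convex design of Section 3. Similar connectedness conditions appear in the local-to-global results of Chateauneuf and Wakker (1993) for additive utility.

**Theorem 4 (Continuous Instruments).**

*(i) A regular model satisfying $M_2$ is separable if $L\le2$. It is separable for any $L$ if every $\pi(\cdot,x)$ is real analytic.*

*(ii) For every $L\ge3$ and $k\ge3$, there is a regular model, with $\mathcal Z$ convex and $k+1$ covariate values, that satisfies $M_{k-1}$ and is not separable.*

The proof turns a cycle of comparisons into a closed path along which the propensity score always rises. Demand theory knows such paths as Ville cycles (Hurwicz and Richter, 1979). We use two classical facts to exclude them. First, the tangent of a simple closed plane polygon, turning through the exterior angles at the vertices, makes exactly one full turn (Hopf, 1935). Second, no closed curve transverse to a real-analytic foliation of codimension one is null-homotopic (Haefliger, 1956). The example in (ii) adapts the spiralling construction of Reeb (1952).

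*Proof of Theorem 4.* (i) For $L=1$, use Corollary 2. Let $L\ge2$.

*A common direction.* The tuples violating (11) for $j=2$ form an open null set, so there are none. It follows that at any $z\in\mathcal Z_x\cap\mathcal Z_{x'}$, the gradients of $\pi(\cdot,x)$ and $\pi(\cdot,x')$ are positive multiples of each other. Otherwise a small move from $z$ would raise one score and lower the other. Hence
$$g(z)=\nabla_z\pi(z,x)/|\nabla_z\pi(z,x)|$$
does not depend on $x\in\mathcal X_z$, and it is a continuous unit vector field on $\mathcal Z$. Call a piecewise $C^1$ path $\gamma$ *ascending* if $g(\gamma)\cdot\dot\gamma>0$ throughout, including for one-sided derivatives.

*Ascending paths within a cell.* Fix $x$ and $z\in\mathcal Z_x$, and write $h=\pi(\cdot,x)$. Let $O$ be the set of terminal points of ascending paths in $\mathcal Z_x$ that start at $z$. We claim that $O=\{h>h(z)\}$.

Every $y\in\mathcal Z_x$ has a neighborhood $N_y\subset\mathcal Z_x$ that is an open box in smooth coordinates whose first coordinate is $h$. Within $N_y$, one can ascend from any point to any strictly higher point. An ascending path that ends in $N_y$ can also be stopped slightly early, at a strictly lower point of $N_y$. These two facts show that $O$ is nonempty and open, and that
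$$y\in O\quad\text{whenever $N_y$ contains some $y'\in O$ with }h(y')\le h(y).\tag{12}$$
So $O$ meets each level set in a relatively open and closed subset. Since level sets are connected, $O$ is a union of level sets.

Ascending paths pass through all intermediate levels, so $O=\{h(z)<h<s\}$ for some $s\in(h(z),\infty]$. If $h(y)=s$ for some $y$, then (12) gives $y\in O$, a contradiction. The range of $h$ is an interval, so the claim follows.

*Excluding cycles.* If the model is not separable, Corollary 1 gives a tuple violating (11). By the claim, there is an ascending path from $z_{i+1}$ to $z_i$ for each $i$. Joining these paths gives a closed ascending path $\gamma$. By compactness, $g(\gamma(s))\cdot\dot\gamma(s')$ is bounded below by a positive constant for $s'$ near $s$. Sufficiently fine inscribed polygons and mollifications of $\gamma$ are therefore also closed ascending paths in $\mathcal Z$.

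Let $L=2$. Take such a polygon and subdivide it at its self-intersections. No segment is traversed in both directions, so it contains a simple closed ascending polygon. The tangent of this polygon makes an acute angle with $g$ along each edge, and also while turning at each vertex. Thus $g$ has winding number $\pm1$ around the polygon. But $g$ is a continuous unit field on a simply connected set, so its winding number is zero, a contradiction.

Now let $L\ge3$ and let the scores be analytic. The maps $\pi(\cdot,x)$ are analytic submersions whose derivatives have the same kernel on overlaps. They therefore define an analytic foliation of $\mathcal Z$ of codimension one. A mollification of $\gamma$, perturbed slightly to be embedded, is a closed transversal. It is null-homotopic, which contradicts Haefliger's theorem.

(ii) Let $\rho$ be the squared radius in the first two coordinates. Let $\theta$ be the polar angle, scaled so that a full turn has length $k$, and let $t$ be the third coordinate. Take $\mathcal Z$ to be the set where $\rho<3$ and the last $L-2$ coordinates lie in $(-1,1)$. The cells are a core and $k$ sectors:
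$$\mathcal Z_0=\{\rho<2\},\qquad\mathcal Z_i=\{1<\rho<3,\ \ i-\tfrac14<\theta<i+\tfrac54\},\quad i=1,\dots,k.$$
Let $\nu$ be uniform on $\mathcal Z$, let $X$ be uniform on $\{0,\dots,k\}$, and let $Z$ be uniform on $\mathcal Z_X$.

Choose a smooth function $a$ with $a(0)>0$, $|a'|<1$, and $a=0$ on $[1,\infty)$. Choose a smooth $b\ge0$ that is positive exactly on $(2,3)$. Let $\varphi_s$ be the flow of $\dot\rho=b(\rho)$. Each $\varphi_s$ is an increasing diffeomorphism of $(1,3)$ that fixes $(1,2]$ pointwise. Define
$$h_0=\rho+a(\rho)t\ \text{ on }\mathcal Z_0,\qquad h_i=\varphi_\theta(\rho)\ \text{ on }\mathcal Z_i,$$
where $h_i$ uses the representative of $\theta$ in $(i-\frac14,i+\frac54)$. Let $D_z=\mathbf 1\{h_X(z)\ge V\}$, with $V$ standard normal and independent of $(Z,X)$. Then $\pi(z,x)=\Phi(h_x(z))$.

This model is regular. Each $h_x$ has a positive derivative in $\rho$, so its gradient is nonzero off the axis $\rho=0$. On the axis, $\partial h_0/\partial t=a(0)>0$. The level set $\{h_0=s\}$ is described by a continuous function $\rho(t)$ on the interval $\{t\in(-1,1):a(0)t\le s\}$, with the other coordinates free. The level set $\{h_i=s\}$ is the graph $\rho=\varphi_{-\theta}(s)$. All of these sets are connected.

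A cycle of length less than $k$ uses comparisons from at most $k-1$ cells, so it omits some sector. The other sectors cover an arc of length $k-\frac12$, on which $\theta$ has a continuous real representative. Using that representative, set $h=\varphi_\theta(\rho)$ on those sectors, and set $h=h_0$ on the core. The two definitions agree on the overlap, where both equal $\rho$. On each remaining sector, $h_i=\varphi_{nk}\circ h$ for some integer $n$. Thus $h$ would decrease strictly at every step of the cycle, which is impossible. Hence $M_{k-1}$ holds.

Finally, let $z_i$ have $\rho=5/2$, $\theta=i$ and all other coordinates zero, so that $z_{k+1}=z_1$. Both $z_i$ and $z_{i+1}$ lie in $\mathcal Z_i$, and
$$h_i(z_{i+1})=\varphi_{i+1}(5/2)>\varphi_i(5/2)=h_i(z_i).$$
These inequalities persist for nearby points, so $M_k$ fails. ∎

## 5 Ordered Treatment Levels

Now let $D_z=d(z,W)$ be real-valued. Assumption 1 is read with the whole collection of potential outcomes in place of $(Y_1,Y_0)$. The definitions of $\succ$ and $M_k$ are unchanged.

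**Corollary 3 (Ordered Treatment Levels).** *Assumption $M_\infty$ holds if and only if there are a Borel function $m$ and Borel thresholds $T_c(W)$, nondecreasing in $c\in\mathbb Q$, such that for almost every $z$, almost surely on $\{z\in\mathcal Z_X\}$,*
$$D_z>c\iff m(z)\ge T_c(W)\qquad\text{for all }c\in\mathbb Q.\tag{13}$$
*The thresholds and the potential outcomes are jointly independent of $Z$ given $X$. Theorem 2 and Corollary 2 remain true with (13) as the definition of separability.*

For integer treatment levels, (13) reads $D_z=j\iff T_{j-1}\le m(z)<T_j$. This is the random-threshold model of Vytlacil (2006), in the conditional form given by Chen and Xie. It now covers limited overlap and continuous doses.

*Proof of Corollary 3.* Step 1 of the proof of Theorem 1 uses only $M_\infty$, so it gives $r$ and (4). For each $c$, the relation generated by the binary treatment $\mathbf 1\{D_z>c\}$ is contained in $\succ$. Step 2 therefore applies to all these treatments with the same $r$ and $m$, and it produces $T_c$. The set $\mathcal Z^0(w)$ grows with $c$, and hence so do $J(w)$ and $T_c(w)$. Taking a countable union of null sets gives (13). The independence follows from Assumption 1.

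Conversely, if $D_z>D_{z'}$, a rational $c$ between them gives $m(z)\ge T_c>m(z')$. So every cycle has an entry in the exceptional null set.

In the proof of Theorem 2, the inclusion (8) holds for real-valued treatments, and the example uses only two levels. That proof, and with it Corollary 2, therefore applies unchanged. ∎

## 6 Conclusion

When covariate cells see different instrument values, a separable selection equation is equivalent to monotonicity of all orders. The holes of the design determine which orders matter. If there are none, a researcher who accepts ordinary monotonicity assumes nothing further by pooling cells through a common index. If there are holes, pooling adds the observable restrictions (11).

Two questions remain open. One is inference on these restrictions when the propensity score is estimated. The other is the exact condition on the design when the score is required to be nonconstant in each cell but may have ties. Under that requirement, the absence of holes is still sufficient.

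## References

Caradonna, P. P. How strong is the weak axiom. Working paper, CaltechAUTHORS:20221027-211609569.

Chateauneuf, A. and Wakker, P. (1993). From local to global additive representation. *Journal of Mathematical Economics*, 22, 523–545.

Chen, Y.-C. and Xie, H. (2020). Global representation of the conditional LATE model: A separability result. arXiv:2007.08106.

Gale, D. (1960). A note on revealed preference. *Economica*, 27, 348–354.

Golumbic, M. C. and Goss, C. F. (1978). Perfect elimination and chordal bipartite graphs. *Journal of Graph Theory*, 2, 155–163.

Haefliger, A. (1956). Sur les feuilletages analytiques. *Comptes Rendus de l'Académie des Sciences de Paris*, 242, 2908–2910.

Hladký, J., Máthé, A., Patel, V. and Pikhurko, O. (2015). Poset limits can be totally ordered. *Transactions of the American Mathematical Society*, 367. arXiv:1211.2473.

Hopf, H. (1935). Über die Drehung der Tangenten und Sehnen ebener Kurven. *Compositio Mathematica*, 2, 50–62.

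Houthakker, H. S. (1950). Revealed preference and the utility function. *Economica*, 17, 159–174.

Hurwicz, L. and Richter, M. K. (1979). Ville axioms and consumer theory. *Econometrica*, 47, 603–619.

Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. *Econometrica*, 62, 467–475.

Kennedy, E. H., Lorch, S. and Small, D. S. (2019). Robust causal inference with continuous instruments using the local instrumental variable curve. *Journal of the Royal Statistical Society, Series B*, 81, 121–143.

Kitagawa, T. (2015). A test for instrument validity. *Econometrica*, 83, 2043–2063.

Kolesár, M. (2013). Estimation in an instrumental variables model with treatment effect heterogeneity. Working paper.

Reeb, G. (1952). *Sur certaines propriétés topologiques des variétés feuilletées*. Hermann, Paris.

Richter, M. K. (1966). Revealed preference theory. *Econometrica*, 34, 635–645.

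Rose, H. (1958). Consistency of preference: The two-commodity case. *Review of Economic Studies*, 25, 124–125.

Rüschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference*, 139, 3921–3927.

Sigstad, H. (2024). Marginal treatment effects and monotonicity. arXiv:2404.03235.

Słoczyński, T. (2020). When should we (not) interpret linear IV estimands as LATE? arXiv:2011.06695.

Vytlacil, E. (2002). Independence, monotonicity, and latent index models: An equivalence result. *Econometrica*, 70, 331–341.

Vytlacil, E. (2006). Ordered discrete-choice selection models and local average treatment effect assumptions: Equivalence, nonequivalence, and representation results. *Review of Economics and Statistics*, 88, 578–581.
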